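# The Generative Capacity of Constraint Dependency Grammar: Binary Constraints, Ternary Constraints, and Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which languages Constraint Dependency Grammar (CDG) generates with binary and with ternary constraints, when a grammar may have any finite number of roles. Binary grammars, the kind processed by a MUSE CSP parser, generate exactly the languages accepted in linear time by nondeterministic random access machines whose memory cells hold symbols. All of these languages are deterministic context-sensitive. Ternary grammars generate exactly the languages accepted in linear time by the same machines when cells may also hold addresses. Finally, we prove, with no complexity assumption, that some grammar of arity five generates a language which no binary grammar generates, however many roles and labels it uses. Whether arity three already exceeds arity two is left open.

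## 1. Introduction

This paper characterizes the languages that can be defined by the grammars of constraint-based parsing. We first recall the formalism, and then introduce the machines that match it.

### 1.1 Constraint Dependency Grammar

Maruyama (1990) introduced CDG in order to treat parsing as constraint satisfaction. Helzerman and Harper (1996) developed MUSE CSP so that the unary and binary constraints of such a grammar could be applied to all the sentences of a word graph at once. We use their formulation. Sentences are nonempty, $[n]=\{1,\ldots,n\}$, and logarithms are binary.

**Definition 1** (Constraint Dependency Grammar) *A CDG consists of finite sets $\Sigma$ of categories, $R$ of roles, $L$ of labels, and $C$ of constraints. An* assignment *for a sentence in $\Sigma^n$ gives each role of each word a* role value*, which is a label together with a modifiee in $[n]\cup\{nil\}$. A constraint is a universally quantified formula whose variables range over the assigned role values. It is a Boolean combination of comparisons ($=,<,>$) among constants, the position, role, label, and modifiee of a variable, and the categories at such positions. A sentence is generated if some assignment satisfies all constraints.*

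The *degree* of a grammar is $|R|$. Its *arity* is the largest number of variables in a constraint. We write $\mathrm{CDG}_a$ for the class of languages generated with arity at most $a$ and any degree. It does not matter whether a word may modify itself, since this can be coded by $nil$ and a bit in the label.

Maruyama showed that $\mathrm{CDG}_2$ properly contains the context-free languages. Helzerman and Harper give binary grammars for $a^nb^nc^n$ and $ww$, and Schröder, Menzel, Foth, and Schulz (2000) show how to express many linguistic conditions by restricted constraints. We know of no earlier characterization of $\mathrm{CDG}_2$ or $\mathrm{CDG}_3$. Even context-sensitivity is not evident, because an assignment occupies $\Theta(n\log n)$ bits.

It is also not evident whether the restriction to binary constraints loses anything. The usual conversion of a CSP to binary form adds variables whose values are tuples, but a CDG has a fixed number of roles per word, and each holds only one position.

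### 1.2 Two Kinds of Nondeterministic Linear Time

**Definition 2** (Symbol RAM and Pointer RAM) *A machine has a finite nondeterministic program, a constant $c$, finitely many registers with values in $[cn]$, and finitely many arrays indexed by $[cn]$. The input fills the first $n$ entries of one array, one symbol per entry, and the other entries are blank. In one step the machine can set a register to 1, copy, increment, decrement, or guess it, compare two registers, or read or write the entry that a register addresses. In a* symbol RAM*, entries hold symbols from a finite alphabet. In a* pointer RAM*, they may also hold elements of $[cn]$.*

A machine accepts a language within a time bound if every member has an accepting run within the bound and no other sentence has any accepting run. Let $\mathrm{NLIN}_{\rm sym}$ and $\mathrm{NLIN}_{\rm ptr}$ be the classes accepted in $O(n)$ steps by the two models. The pointer RAM is essentially the standard nondeterministic RAM of Grandjean and Olive (2004). NTIME and DSPACE refer to multitape Turing machines. Our machines treat short inputs in their finite control, so we assume that $n$ is large.

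**Theorem 1** $\mathrm{CDG}_2=\mathrm{NLIN}_{\rm sym}$. *Moreover,* $\mathrm{NTIME}(n)\subseteq \mathrm{CDG}_2\subseteq\mathrm{DSPACE}(n)$.

**Theorem 2** $\mathrm{CDG}_3=\mathrm{NLIN}_{\rm ptr}$.

**Theorem 3** $\mathrm{CDG}_2\subsetneq\mathrm{CDG}_5$.

The closest earlier results are logical characterizations of linear time. Grandjean and Olive (1998, 2004) capture it on RAMs by unary functions and one universal variable. Lautemann, Schweikardt, and Schwentick (1999) capture it on Turing machines by non-crossing functions. The inclusion $\mathrm{NLIN}_{\rm ptr}\subseteq\mathrm{CDG}_3$ uses the encoding of Grandjean and Olive. The inclusion $\mathrm{NTIME}(n)\subseteq\mathrm{CDG}_2$ can also be obtained from Maruyama's result and the theorem of Book and Greibach (1970).

Sections 3, 4, and 5 prove the three theorems in turn.

## 2. Two Views of an Assignment

### 2.1 Role Values as Arcs

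We draw a role value as an *arc* whose *tail* is its position and whose *head* is its modifiee. If the modifiee is $nil$, the head is the tail. We write $[l,r]$ for an arc with endpoints $l\le r$.

The *color* of an arc records:

- its role, its label, and whether its modifiee is $nil$;
- the order relations among its tail, its head, and the finitely many position constants in $C$;
- the categories at all of these positions.

There are finitely many colors, and either RAM computes a color in constant time. A *pattern* of size $a$ is a list of $a$ colors together with an ordering, ties allowed, of the $2a$ endpoints.

**Lemma 1** *For a grammar of arity $a$ there is a finite set of forbidden patterns of size $a$ such that an assignment satisfies $C$ if and only if no $a$ of its arcs, with repetition allowed, match one of them.*

**Proof:** The colors and the ordering determine the truth of every comparison in $C$. □

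### 2.2 Role Values as Functions

Fix an integer $c'$ and let $T=c'n$. We keep the element $(k-1)n+i$ of $[T]$ at word $i$, in *layer* $k$. Elements compare first by layer and then by position.

A partial function $f$ on $[T]$ is stored in $c'$ roles per word. The role for $s$ modifies the word that keeps $f(s)$, and its label gives the layer of $f(s)$ or says that $f(s)$ is undefined. Further roles give each element a *mark* from a finite alphabet, which includes its layer and the category of its word. The label for $f(s)$ carries copies of the marks of $s$ and $f(s)$. Binary constraints keep these copies correct.

A grammar of arity $a$ can therefore assert the existence of marks and partial functions satisfying finitely many universal statements, each of which compares elements
$$s_1,f_1(s_1),\ldots,s_a,f_a(s_a)$$
and inspects their marks.

With $a=2$ we can say that a function is injective or increasing, that two functions are inverses, or that $f(s)<g(s)$. We can also define the successor function: it exceeds $s$, no $t$ lies strictly between, and it is undefined only if no $t$ exceeds $s$. The predecessor, and the next element with a given mark, are defined likewise. So we can recognize $1$ and $T$, and relate the marks of neighboring elements.

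An equation $h(s)=g(f(s))$ involves three role values. One special case needs only two.

**Lemma 2** *Given a permutation $\pi$ of $[T]$, binary constraints can define a function $\pi^+$ with $\pi^+(t)=\pi(t+1)$ for all $t<T$.*

**Proof:** Require that $\pi^+$ is total and injective, and that $\pi^+(t)=\pi(t')$ implies $t<t'$ or $t=T$. Then $\pi^{-1}\pi^+$ is a permutation that increases every $t<T$. It must send $T-1$ to $T$, then $T-2$ to $T-1$, and so on. □

## 3. The Capacity of Binary Constraints

A symbol RAM has no room to store an assignment. It must check each arc when it guesses it, and then forget it. The difficult patterns are those with crossing arcs, for which we need a stack of positions.

### 3.1 A Stack of Positions

A *sweep* is a sequence of operations on a stack that initially holds $n+1$. Each of $1,\ldots,n$ is pushed once, on top of a larger number, and these numbers are popped in increasing order.

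To simulate a sweep, we represent each position in $[n+1]$ by a block of cells: an *anchor* followed by a guessed number of *tickets*. A position is *fresh*, *open*, or *closed*. Initially $n+1$ is open and its tickets are available, and the other positions are fresh.

The register `top` points somewhere in the block of the supposed top of the stack. A position is at most the top exactly when its anchor is at or before that cell. `Aux` is an ordinary stack of symbols. Figure 1 gives the operations, and a failed requirement rejects. After `Pop(n)`, line 5 is applied to $n+1$ and the remaining tallies.

```
Push(r)
1.  require that r is fresh and r <= top;
2.  make r open and its tickets available; top := r;
3.  push a tally, and then a separator, on Aux;

Pop(i)                   (called for i = 1, ..., n in order)
4.  require that top is in the block of i;
5.  require that all tickets of i are used, and that their number
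      is the number of tallies above the last separator of Aux;
6.  remove these tallies and the separator; make i closed;
7.  guess an available ticket, make it used, and point top at it;
```

Figure 1: Simulating a stack of positions on a symbol RAM.

**Lemma 3** *Every sweep can be carried out by Figure 1 in $O(n)$ steps. In every run that completes without rejecting, the operations form a sweep, the open positions are those on the stack, and `top` is correct after each operation.*

**Proof:**

1. Given a sweep, give each position one ticket for every push made directly on top of it. There are $n$ tickets in all, and each block is traversed a constant number of times.

2. Consider a completed run. Available tickets belong to open positions, so `top` is open after each operation. Every position is therefore pushed before it is popped. Match pushes with pops like brackets. The pairs form a tree, to which we add a root for $n+1$. At any time there are as many open positions as open brackets, counting the root.

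   Call a node *good* if it pushes and pops the same position, and the tickets of that position are used exactly at the pops of its children. It suffices to show that all nodes are good.

   **Base case:** When a child of the root pops, only $n+1$ remains open, so one of its tickets is used. By line 5 it has no other tickets.

   **Induction step:** Suppose that all proper ancestors of $v$ are good. By counting, their positions are the only open ones just before the push of $v$ and just after its pop. So the set $S$ of positions pushed during $v$ is also the set popped during $v$, and $v$ itself pops $\max S$.

   No ancestor's ticket is used strictly inside $v$, so `top` stays in $S$ there. Every push after the first is thus smaller than some member of $S$, and $v$ must push $\max S$. When a child of $v$ pops, only $\max S$ and the ancestors' positions remain open. The ticket used must then belong to $\max S$. By line 5, $v$ is good. □

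Several stacks can share the same anchors if each has its own tickets.

### 3.2 Parsing on a Symbol RAM

**Lemma 4** $\mathrm{CDG}_2\subseteq\mathrm{NLIN}_{\rm sym}$.

**Proof:** The machine runs one sweep for each color. After some initial pushes, it works in stages $i=1,\ldots,n$. In stage $i$ it does the following.

- It pops $i$ from every stack, and saves the new top of stack $\kappa$ in a register $m_\kappa$.
- It makes any further pushes it chooses.
- It guesses the arcs $[i,r]$ one at a time, in nonincreasing order of $r$. If $r>i$, it requires $r$ to be on the stack of the arc's color.

Flags at each word ensure that every role receives exactly one value.

Each new arc $y=[i,r]$ is checked against itself and, in both orders, against all earlier arcs. For arcs of the same stage, the finite control remembers which colors have occurred with right endpoint equal to $r$, and which with a larger one.

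Let $M_\kappa$ be the set of right endpoints of the $\kappa$-colored arcs of earlier stages. The pattern that such an arc forms with $y$ depends only on whether its right endpoint is less than $i$, equal to $i$, strictly between $i$ and $r$, equal to $r$, or greater than $r$. Registers for $\min M_\kappa$ and $\max M_\kappa$, updated at the end of each stage, decide the first and last cases. A flag at each position decides the two equalities. The flags at $r$ are updated only after all arcs $[i,r]$ have been checked.

If a member of $M_\kappa$ strictly between $i$ and $r$ would give a forbidden pattern, the machine requires $r\le m_\kappa$. We verify this test in both directions.

1. A member of $M_\kappa$ greater than $i$ was on stack $\kappa$ in an earlier stage and has not been popped. It is therefore at least $m_\kappa$. So the test misses no forbidden pattern.

2. Given a satisfying assignment and a color $\kappa$, let
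$$m(i)=\min\bigl(\{r'>i : \text{some }\kappa\text{-colored arc }[l,r']\text{ has }l<i\}\cup\{n+1\}\bigr).$$
If $i<j<m(i)$, then $m(j)\le m(i)$. Hence the increasing chain $i+1,\ m(i+1),\ m(m(i+1)),\ldots,n+1$ contains $m(i)$. For the same reason it contains $r'$ for every $\kappa$-colored arc $[l,r']$ with $l\le i<r'$.

   Let the stack hold the chain from $1$ after the initial pushes, and the chain from $i+1$ after the pushes of stage $i$. This is a sweep, it contains every required endpoint, and it has $m_\kappa=m(i)$ in stage $i$. All tests succeed.

There are $|R|n$ arcs and each takes constant time. □

### 3.3 From a Symbol RAM to a Binary Grammar

**Definition 3** (Jumping Machine) *A jumping machine has one head and one tape of $cn$ cells. The tape initially holds the input followed by blanks, with its first and last cells distinguished. A transition reads and rewrites the scanned cell, changes state, and makes one of three moves:* right*, to any cell at or after the present one;* left*, to any earlier cell; or* step*, to the cell immediately before. The head may start anywhere.*

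We let the state remember whether the last move was a step. A transition is a *departure* if it makes a step and an *arrival* if it follows one. A run is described by its *trace* $u_1\cdots u_T$ of transitions and by the cell $h(t)$ at which $u_t$ is applied. The *history* of a cell is the subsequence of the trace applied there.

**Lemma 5** *For every language in $\mathrm{NLIN}_{\rm sym}$ there are a jumping machine and an integer $c'\ge c$ such that a sentence is in the language if and only if some trace of length $T=c'n$ and some surjection $h:[T]\to[cn]$ satisfy:*

- **(J1)** *The states lead from the initial state to the accepting state, and $u_T$ moves right.*
- **(J2)** *For $t<T$, $h(t+1)\ge h(t)$ if $u_t$ moves right, and $h(t+1)<h(t)$ otherwise.*
- **(J3)** *In each history, the first transition reads the initial symbol of the cell, and each later one reads what its predecessor wrote.*
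- **(J4)** *Cell $1$ has no departures, and each cell $j>1$ has as many departures as cell $j-1$ has arrivals.*

**Proof:** Store the arrays on tracks of the tape and represent each register by a pebble. To reach a pebble, the machine jumps and rejects unless the pebble is there. The direction of a jump from one pebble to another compares two unequal registers. A guess is a jump and a decrement is a step. An increment is a guess verified by a step back. Each instruction thus takes a constant number of transitions.

The machine begins by jumping to the last cell and stepping to the first. It idles with right moves once it accepts. Members of the language then have runs satisfying (J1)–(J4).

Conversely, (J1)–(J3) describe an accepting run, except that a step might move more than one cell. By (J1) the total numbers of departures and arrivals agree. By (J4), the sum of $h(t)-h(t+1)$ over all departures then equals the number of departures. Each term is at least one by (J2), so each is exactly one. □

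**Lemma 6** $\mathrm{NLIN}_{\rm sym}\subseteq\mathrm{CDG}_2$.

**Proof:** Sort the times $t$ by $(h(t),t)$. Let $\pi(t)$ be the rank of $t$, and let $\rho=\pi^{-1}$. The grammar stores $\pi$ and $\rho$, and obtains $\pi^+$ and $\rho^+$ from Lemma 2. The mark of $t$ includes $u_t$, and the mark of $s=\pi(t)$ includes a copy $v_s=u_t$. The ranks that begin a history, including rank $1$, are *flagged*. We impose the following binary constraints.

1. The marks $u_t$ satisfy (J1).
2. If $s+1$ is not flagged, then $\rho(s)<\rho^+(s)$, and $v_{s+1}$ reads what $v_s$ writes.
3. For $t<T$, $\pi(t)<\pi^+(t)$ if and only if $u_t$ moves right.
4. An increasing bijection, stored with its inverse, maps $[cn]$ to the flagged ranks. The transition at the image of $j$ reads the initial symbol of cell $j$.
5. An injection $\iota$ maps the ranks of departures to ranks of arrivals. If $e(t)$ is the next flagged rank after a flagged rank $t$, then $\iota(s)<t<e(t)\le s$ never holds.

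An accepting run satisfies these constraints, with $\iota(\pi(t))=\pi(t+1)$.

Conversely, let $h(t)$ be the number of flagged ranks that are at most $\pi(t)$. Constraints 2 and 4 make $h$ a surjection satisfying (J3). Constraint 3 gives (J2), because ranks within a history increase with time. By constraint 5, the cell of $\iota(s)$ is at least the cell of $s$ minus one. Since $\iota$ is a bijection, the total distance moved by steps is at most their number. So each step moves one cell, and (J4) holds. □

### 3.4 The Space Complexity of Binary Grammars

Condition (J2) can be checked without writing down $h$. The following notion will be used again in Section 5.

**Definition 4** (Arrangement) *An arrangement of a trace is an ordered list of subsequences that partition it, with some letters other than $u_T$ marked* pending*. A pending letter $u_t$ is immediately followed in its subsequence by $u_{t+1}$. If $u_t$ is not pending and $t<T$, then $u_{t+1}$ lies in a later subsequence when $u_t$ moves right, and in an earlier one otherwise.*

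The trace alone, with all letters but the last pending, is an arrangement. To *split* a member of an arrangement, replace it by a list of subsequences that partition it. Whenever this separates a pending letter from its successor, check the direction and remove the mark. The result is again an arrangement.

If all pending letters of an arrangement move right, numbering its members gives a function $h$ satisfying (J2). Conversely, if $h$ satisfies (J2), splitting according to intervals of cells passes every check.

**Lemma 7** $\mathrm{NLIN}_{\rm sym}\subseteq\mathrm{DSPACE}(n)$.

**Proof:** Enumerate all traces satisfying (J1), and all lists of $cn$ nonempty histories of total length $T$ satisfying (J3) and (J4). We decide recursively whether the trace can be split into these histories.

A call receives a marked word and a range of histories of the same total length. It selects the history containing the middle letter of that range, and tries every split of the word into three parts of the appropriate lengths. The second part must equal the selected history, and its pending letters must move right. The other two parts are treated recursively. Each is at most half as long, so the total space is $O(T)$. □

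A symbol RAM simulates a multitape Turing machine with one register per head. Together with Lemmas 4, 6, and 7, this proves Theorem 1.

## 4. The Capacity of Ternary Constraints

### 4.1 From a Pointer RAM to a Ternary Grammar

**Lemma 8** $\mathrm{NLIN}_{\rm ptr}\subseteq\mathrm{CDG}_3$. *This remains true if some arrays start with guessed contents, and those contents can be made partial functions of the grammar.*

**Proof:** Three role values express $h(s)=g(f(s))$. By naming subterms, a ternary grammar can express any universal statement about one element $s$ that uses nested function terms.

We now follow Grandjean and Olive. Pad the run to exactly $T=c'n$ steps, with $c'\ge c$. Marks and functions give the instruction and the register contents at each time. For each array they also give the address accessed, the value read, and the value written. A step that does not use the array reads entry $1$ and writes it back. Statements about $t$ and its successor describe the instructions, the start, and acceptance.

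For each array, a permutation lists the times in increasing order of (address, time). An access must read what its predecessor in this list wrote if their addresses agree. Otherwise it must read the initial value at its address, which is given by the input or by a partial function. All these statements have the required form. □

### 4.2 Three-Point Queries

A nondeterministic procedure *computes* a value if some run does not reject and all such runs return that value. In this sense a pointer RAM sorts in linear time, by guessing the order. It locates a key in a sorted list in constant time, by guessing the place.

After $O(n)$ preprocessing it also performs the usual arithmetic and bit operations on $O(\log n)$-bit numbers in constant time. Write numbers with a constant number of digits of $\lfloor\varepsilon\log n\rfloor$ bits, for small $\varepsilon$. Tables for operations on digits take time $n^{O(\varepsilon)}$ to build, and a table of the digits of every address is built by counting. The machine consults a table by guessing a row and checking its arguments. Quotients are guessed and verified.

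We use one published data structure: after linear preprocessing of an array, the minimum or maximum of any subarray can be found in constant time (Bender & Farach-Colton, 2000).

**Lemma 9** *Let $S$ be a set of $O(n)$ arcs. After $O(n)$ preprocessing, a pointer RAM can decide in constant time whether $S$ contains an arc whose endpoints stand in prescribed order relations to at most three given positions.*

**Proof:** The positions cut the line into points and open intervals. It suffices to decide, for two such pieces $I$ and $J$, whether some arc has $l\in I$ and $r\in J$. The answer is no if $J$ precedes $I$. If either piece is a point, we search the arcs sorted by $(l,r)$ or by $(r,l)$.

Call a query *three-sided* if one of $l,r$ is bounded on one side only. Such a query is a range minimum or maximum in the list sorted by the other endpoint. This covers the cases in which $I$ or $J$ is unbounded. It also covers $I=J$, because $l\le r$.

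The remaining query is
$$\alpha<l<p<r<\omega.$$
Put $d_1=p-\alpha$ and $d_2=\omega-p$. By also preprocessing the mirror image, we may assume $d_1\le d_2$. Ignore arcs of length zero, and let the *class* of an arc be $\lfloor\log(r-l)\rfloor$. Put $k_i=\lfloor\log d_i\rfloor$. Classes above $k_2+1$ are too long to qualify. The others fall into three cases.

1. **Classes below $k_1$.** Such an arc is shorter than $d_1$, so it qualifies exactly when $l<p<r$. For each $p$ we store, as a bit mask, the set of classes containing an arc with $l<p<r$. One pass with a counter per class computes these masks.

2. **Classes strictly between $k_1$ and $k_2$.** Such an arc has length between $d_1$ and $d_2$, so it qualifies exactly when $\alpha<l<p$. We need the set of classes that occur in a range of the list sorted by $l$.

   Cut this list into blocks of length $\Theta(\log n)$, and these into sub-blocks of length $\Theta(\log\log n)$. Store the mask of every run of $2^j$ blocks, for all $j$, and of every run of $2^j$ sub-blocks, for $2^j=O(\log n)$. There are $O(n)$ masks, and those with $j>0$ are unions of two smaller ones. A sub-block is described by $O((\log\log n)^2)$ bits, so one table answers all ranges inside sub-blocks. Every range is a union of a constant number of stored runs and parts of sub-blocks.

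3. **Each class $k\in\{k_1,k_2,k_2+1\}$.** Cut the line into segments of length $2^k$. The endpoints of an arc of class $k$ lie in different segments, at most two apart. In preprocessing, group all arcs by their class and their two segments, and sort each group by $l$ and by $r$. Only a constant number of groups of class $k$ can contain an arc with $l<p<r$. In each of them, one of the two segments does not contain $p$, so either $l<p$ or $p<r$ is automatic. The query is three-sided within the group. □

### 4.3 Parsing on a Pointer RAM

**Lemma 10** $\mathrm{CDG}_3\subseteq\mathrm{NLIN}_{\rm ptr}$.

**Proof:** Guess an assignment and apply Lemma 9 to the arcs of each color. We show that $O(n)$ queries decide whether a given pattern on arcs $x,y,z$ occurs. Say that two arcs *fit* if their colors and the order of their endpoints agree with the pattern. We rename the three arcs as convenient.

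1. **The tail of $x$ coincides with an endpoint of $y$.** For each $y$ there are at most $|R|$ choices of $x$. A fitting pair has at most three distinct endpoints, so one query searches for $z$.

2. **Case 1 applies to no pair, but $x$ and $y$ have the same head.** List the distinct points of the pattern from left to right. Call a point *foreign* if it is an endpoint of $z$ alone. The tails of $x$ and $y$ are distinct and at most two points are foreign. So the two tails cannot both have foreign neighbors on both sides.

   By symmetry, suppose that the tail of $x$ has no foreign neighbor on its left. Its left neighbor, if any, is then an endpoint of $y$. An occurrence of the pattern survives if we replace $x$ by an arc that fits $y$ and has the leftmost possible tail.

   For each $y$, one query decides whether any $x$ fits. If so, guess a leftmost one and verify its minimality by a query. The pair has three distinct endpoints, so another query searches for $z$.

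3. **No two of the arcs share an endpoint.** The pattern has at most six points, and so at most five pairs of neighboring points. There are three pairs of arcs. For one of them, say $x$ and $z$, at most one neighboring pair consists of an endpoint of each.

   The order of the points is determined by the neighboring pairs. Hence a triple matches exactly when $x$ fits $y$, $z$ fits $y$, and at most one further inequality holds. If there is no such inequality, two queries for each $y$ suffice. Otherwise write it as $e(x)<e'(z)$, where $e$ and $e'$ select endpoints. For each $y$, find a fitting $x$ with the least $e(x)$, as in case 2, and then search for $z$. These queries mention only $e(x)$ and the endpoints of $y$. □

Lemmas 8 and 10 prove Theorem 2.

## 5. Separating Arity Two from Arity Five

A satisfying assignment is a certificate of $\Theta(n\log n)$ bits. We show that binary grammars have much shorter certificates which are also cheap to check, whereas arity five can make full use of $n\log n$ bits.

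### 5.1 Testing Machines

**Definition 5** (Testing Machine) *A testing machine is a nondeterministic multitape Turing machine that writes a sequence of lists on an output tape. A list consists of (key, value) records of a common length. It is* consistent *if equal keys have equal values. A run accepts if it ends in an accepting state and every list is consistent. Its* cost *is its number of steps plus $\lceil\log n\rceil$ for each list.*

Let $\mathrm{TEST}_k$ be the class of languages accepted at cost $O(n\log^k n)$. Lists can be checked by merge sort, so
$$\mathrm{NTIME}(n\log^k n)\subseteq\mathrm{TEST}_k\subseteq\mathrm{NTIME}(n\log^{k+1}n).\tag{1}$$

A testing machine sorts $m$ items of $s\ge\log m$ bits at cost $O(ms+\log n)$. It guesses a sorted sequence of $m$ items, a new index for each old item, and an old index in $[m]$ for each new item. It writes the items of both sequences in one list, with the old index as key and the new index and the item as value. Consistency forces the second sequence to be a permutation of the first.

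**Lemma 11** $\mathrm{NTIME}(n\log n)\subseteq\mathrm{CDG}_3$ *and* $\mathrm{TEST}_1\subseteq\mathrm{CDG}_5$.

**Proof:** We use the table simulation of Hopcroft, Paul, and Valiant (1975). Let $\delta=\lfloor\varepsilon\log n\rfloor$ for small $\varepsilon$, and pack each tape into blocks of $\delta$ cells. The possible results of $\delta$ steps depend only on the state, the head offsets, and three blocks around each head. They can be tabulated in time $n^{O(\varepsilon)}$. A pointer RAM thus simulates $O(n\log n)$ steps in time $O(n)$, and Lemma 8 gives the first claim.

For a testing machine, the simulation leaves $O(n)$ lists of total length $O(n\log n)$, in packed form. The RAM checks the lists whose records are longer than $\delta$ by guessing their sorted order and comparing neighbors. This takes constant time per $\delta$ symbols.

It cuts each remaining list into *chunks* of whole records. A chunk has at most $2\delta$ symbols, and at least $\delta$ unless it ends its list. There are $O(n)$ chunks, and tables allow each to be extracted in constant time. Let $\mathit{code}(s)\in[n]$ encode chunk number $s$, and let $\mathit{end}(s)$ be the number of the last chunk in its list.

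Two codes *conflict* if a record of one and a record of the other have equal keys and different values. Enumerate the $n^{O(\varepsilon)}$ conflicting pairs as $(A(e),B(e))$.

The RAM verifies that four guessed arrays contain exactly $\mathit{code}$, $\mathit{end}$, $A$, and $B$. By Lemma 8 they are partial functions of a ternary grammar. We add the constraint that no $s,t,e$ satisfy
$$s\le t\le \mathit{end}(s),\qquad \mathit{code}(s)=A(e),\qquad \mathit{code}(t)=B(e).$$
It mentions five role values, and it holds exactly when the remaining lists are consistent. □

### 5.2 The Algorithm DISTRIBUTE

Put
$$b=\lceil\log^{1/4}n\rceil,\qquad \lambda=b^3,\qquad K=2^\lambda.$$
For large $n$ we have $K\ge\log n$ and $K^{b+1}\ge cn$.

A *token* is a nonempty word of at most $b$ letters over a fixed alphabet. It may carry a *pin* in $[K]$. A *distribution* of a sequence of tokens sends each token to one of $K$ outputs, and each pinned token to the output named by its pin. An output is the concatenation of its tokens in their original order.

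Recognizing the possible outputs includes the NP-complete problem of recognizing a shuffle of many words (Warmuth & Haussler, 1984). Naming the destination of every token would cost $\lambda$ bits per token. We avoid this by treating similar groups of tokens as interchangeable.

For now, suppose that there are $m\le K^2$ tokens. Figure 2 gives the notation and Figure 3 the algorithm.

| Notation | Meaning |
|---|---|
| job $(k,r,d,z,f)$ | A request for tokens spelling $z$, with indices in $[r,d]$, for output $k$. It occupies $O(\lambda)$ bits. |
| $[r,d]\subseteq[m]$ | The *window* of the job. |
| $z$ | Its *content*: a nonempty sequence of $\lvert z\rvert$ tokens, written without pins, with at most $b$ letters in all. |
| $f$ | Its *family*, one of $4\lambda+1$ values. |
| $(z,f)$ | Its *type*. It occupies $O(b)$ bits. |

Figure 2: Notation for DISTRIBUTE.

```
1.  Guess a list of jobs, ordered by output, in which the windows for
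    each output are disjoint and increasing. Write each output as the
    concatenation of the contents of its jobs.
2.  For each token t with pin k, require a job with output k and
    window [t,t].
3.  Sort the jobs of each type by (r,d). Require d to be nondecreasing.
4.  Guess a tag (z,f,i) for each token. Require the token to be the
    i-th token of z.
5.  For each job, insert a tag (z,f,0) just before token r and a tag
    (z,f,|z|+1) just after token d.
6.  Among the tags of each type, require the indices 0, ..., |z|+1 to
    occur equally often, and i to occur at least as often as i+1 in
    every prefix.
```

Figure 3: The algorithm DISTRIBUTE.

### 5.3 The Running Time and Correctness of DISTRIBUTE

**Lemma 12** *Given tokens with $\ell=O(n)$ letters and $g$ pins, a testing machine can guess the ordered list of nonempty outputs of a distribution. Any result of a non-rejecting run with consistent lists comes from a distribution. The outputs of any distribution with $q$ nonempty outputs can be obtained at cost*
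$$O\bigl(\ell b^2+(g+q)\lambda+\log n\bigr).$$

**Proof:** We assume $m\le K^2$ in the first three parts.

1. Suppose that all requirements hold, and fix a type. By line 6, the $j$th occurrences of the indices $0,1,\ldots,|z|+1$ appear in that order. By line 3, the $j$th opening and closing tags delimit the window of the $j$th job. Give that job the $j$th tokens with indices $1,\ldots,|z|$. They spell $z$ and lie in its window.

   Every token is used once. By line 1 each output receives its tokens in order, and by line 2 the pins are respected. This is a distribution.

2. Conversely, take a distribution. Each pinned token becomes a job with a one-point window. In each output, cut every maximal run of unpinned tokens greedily into groups of at most $b$ letters. There are at most $g+q$ runs, and two consecutive groups of a run have more than $b$ letters. So there are at most $g+q+2\ell/b$ groups.

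   A group of one token gets a one-point window. Together with the jobs for pinned tokens, these jobs form one family.

   For a group with first index $s$ and last index $e>s$, let $\mu$ be the integer in $[s,e-1]$ divisible by the largest power of two, say $2^j$. It is the only multiple of $2^j$ in that range, and $j<2\lambda$. Divide the group into a job with window $[s,\mu]$ in family $(j,\text{left})$ and a job with window $[\mu+1,e]$ in family $(j,\text{right})$.

   In family $(j,\text{left})$, $d$ is the least multiple of $2^j$ that is at least $r$. In family $(j,\text{right})$, $r-1$ is the greatest multiple of $2^j$ below $d$. In each family, one end of the window is thus a nondecreasing function of the other, and line 3 succeeds. Tag each token according to its job. Every job contributes its indices in order, so line 6 succeeds too.

3. This run has $J=O(g+q+\ell/b)$ jobs, and $J\le m\le\ell$. Lines 1–3 need a constant number of sorts and scans. Line 5 sorts the window ends and counts down the gaps between them. Binary counters take constant amortized time per token, plus $O(\lambda)$ whenever they are loaded or copied. Including the writing of tags, lines 1–5 cost $O(\ell b+J\lambda+\log n)$.

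   There are at most $3m$ tags, of $O(b)$ bits each. For line 6, we group them stably by type in $O(b)$ binary radix passes. We then make one pass for each index $i$, with a unary counter. This costs $O(mb^2)$. Since $\lambda/b=b^2$, the bound follows.

4. If $m>K^2$, apply the algorithm to consecutive batches of $K^2$ tokens. There are $O(\ell/K^2)$ batches, and they produce $O(\ell/K)$ pieces of output. Cut the pieces into fragments of $\lceil\log n\rceil$ letters, padding where necessary. Label each fragment with its output and a serial number, and sort. Since $K\ge\log n$, the additional cost of all batches, pieces, and fragments is $O(\ell)$. □

### 5.4 Simulating a Jumping Machine

**Lemma 13** $\mathrm{CDG}_2\subseteq\mathrm{TEST}_{3/4}$.

**Proof:** By Lemmas 4 and 5, it suffices to verify (J1)–(J4). Guess a trace satisfying (J1), and form the initial arrangement of Section 3.4. Then perform $b+1$ rounds. In each round, split every word of the arrangement as follows.

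Guess a division into tokens, and guess pins. Whenever a token ends in a pending letter, both it and the next token must be pinned. If their pins differ, require the second to be larger exactly when that letter moves right, and remove the pending mark. Then replace the word by the outputs given by Lemma 12.

After the last round, require that there are $cn$ words and that all pending letters move right. Check (J3) and (J4) with these words as the histories, which takes linear time.

1. In any distribution, a letter that remains pending stays next to its successor: either they share a token, or their tokens have the same pin. The direction is checked whenever a mark is removed. So every round produces an arrangement, and the final one gives a function $h$ satisfying (J2). An accepted sentence is therefore in the language.

2. Given a trace and a function $h$ satisfying (J1)–(J4), write each $h(t)-1$ with $b+1$ digits in base $K$. In round $i$, distribute by the $i$th most significant digit. Cut each word after every letter that is not pending or is about to lose its mark. Cut each resulting piece into tokens of $b$ letters and possibly a shorter last one. Pin tokens only where required. All checks succeed.

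   A letter loses its mark at most once. So the total number of pins, over all rounds, is at most $2T+2(b+1)T/b=O(n)$. The words that occur correspond to nodes of the $K$-ary tree of addresses. This tree has $O(n)$ nodes, of which $O(n/K+b)$ are internal. Summing the bound of Lemma 12 gives
$$O\bigl((b+1)Tb^2+n\lambda+(n/K+b)\log n\bigr)=O(n\log^{3/4}n).\qquad\square$$

### 5.5 The Separation

We use the nondeterministic time hierarchy theorem (Seiferas, Fischer, & Meyer, 1978): if $t_2$ is time-constructible and $t_1(n+1)=o(t_2(n))$, then $\mathrm{NTIME}(t_2)\not\subseteq\mathrm{NTIME}(t_1)$.

**Proof of Theorem 3:** Suppose that $\mathrm{CDG}_5=\mathrm{CDG}_2$. Lemmas 11 and 13 give $\mathrm{TEST}_1\subseteq\mathrm{TEST}_{3/4}$.

Let $k\ge1$ be a multiple of $1/4$, and take a language in $\mathrm{TEST}_k$. Pad each sentence with a new symbol to length $N=nb^{4(k-1)}=\Theta(n\log^{k-1}n)$. The padding can be written or checked in time $O(N)$, and $\log N=\Theta(\log n)$. The padded language is thus in $\mathrm{TEST}_1$, and hence in $\mathrm{TEST}_{3/4}$. It follows that the original language is in $\mathrm{TEST}_{k-1/4}$.

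Eight applications of this argument, together with (1), give
$$\mathrm{NTIME}(n\log^3n)\subseteq\mathrm{TEST}_3\subseteq\mathrm{TEST}_1\subseteq\mathrm{NTIME}(n\log^2n).$$
This contradicts the hierarchy theorem. □

## 6. Conclusion

When the number of roles is unrestricted, binary and ternary CDG each capture a form of nondeterministic linear time. The third variable corresponds to the ability to store an address in memory. The binary grammars used with MUSE CSP can define every language that a nondeterministic Turing machine accepts in linear time, and they stay within the deterministic context-sensitive languages. The restriction to binary constraints does lose some languages, and no increase in roles or labels recovers them.

Two questions remain. First, Theorem 3 does not say at which arity the first increase occurs. By Theorem 1 and Lemma 11, $\mathrm{CDG}_2=\mathrm{CDG}_3$ would imply $\mathrm{NTIME}(n\log n)\subseteq\mathrm{DSPACE}(n)$, but we have not ruled this out. Second, the degree of our grammars depends on the machine being simulated, and we do not know whether a fixed degree suffices.
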